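# A SHARP COMPLEXITY GAP BETWEEN ALL-AT-ONCE AND BLACK-BOX ALGORITHMS FOR A CLASS OF NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear program with a state equation and bounds on the controls can be solved all at once, or through its reduced objective treated as a black box. We compare the dimension-independent worst-case costs of the two approaches. Let $\omega$ bound the norm of the null-space basis defined by the linearized state equation. Let $N=L\Delta/\epsilon^2$, where $L$ bounds the Hessian of the Lagrangian, $\Delta$ bounds the initial optimality gap, and $\epsilon$ is the tolerance for the full-space KKT residual.

Given a feasible starting point, known problem constants and sufficiently small $\epsilon$, an SQP algorithm with a coupled trust region needs $O(\omega N)$ linearized state and adjoint solves. In contrast, every deterministic algorithm that sees only values, gradients and Hessian–vector products of the reduced objective needs $\Omega(\omega^{3/2}N)$ queries in the worst case. Both exponents of $\omega$ are optimal among deterministic algorithms of the respective class. The lower bounds require $\omega$ and $N/\omega$ to exceed absolute constants, and the dimension to grow with them.

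The black-box lower bound holds on problems with a linear state equation whose KKT points are all global minimizers. It applies even to the task of halving the optimality gap.

**Keywords.** Nonlinear programming, SQP methods, trust-region methods, all-at-once methods, black-box methods, oracle complexity, optimal control.

**AMS subject classifications.** 49M37, 90C30, 90C55, 90C60

## 1. Introduction.

We study the cost of solving problems of the form

$$
\begin{array}{ll}\text{minimize}& f(y,u)\\ \text{subject to}& C(y,u)=0,\quad u\in\mathcal B=\{u:\ a\le u\le b\},\end{array}\tag{1.1}
$$

with states $y\in\mathbb R^m$, controls $u\in\mathbb R^{n-m}$, and possibly infinite bounds. If the state equation determines $y=y(u)$, then (1.1) is equivalent to

$$
\text{minimize}\quad \hat f(u)=f(y(u),u)\quad\text{subject to}\quad u\in\mathcal B.\tag{1.2}
$$

A *black-box* algorithm works on (1.2) and does not see the state equation. An *all-at-once* algorithm works on (1.1).

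Dennis, Heinkenschloss, and Vicente [6] developed all-at-once SQP algorithms whose linear algebra consists of linearized state and adjoint solves. Two expectations guide their design. The first is that all-at-once methods are more efficient than black-box methods; see [8] for an early computational comparison. The second concerns the null-space basis

$$
W(x)=\begin{pmatrix}-C_y(x)^{-1}C_u(x)\\ I\end{pmatrix},\qquad x=(y,u).
$$

When $W$ is ill conditioned, a *coupled* trust region, which bounds $\|Ws_u\|$, should perform better than a *decoupled* one, which bounds $\|s_u\|$ [6, Sec. 5.2.2]. The convergence theory in [6] does not distinguish between these alternatives. Nor would a bad example for one particular method settle the matter, since another black-box method might learn the missing scaling from secant or Hessian information.

We prove that, in the worst case, no deterministic black-box method can make up for the missing information, and we determine how much is lost. Suppose that $\|W\|\le\omega$, and put $N=L\Delta/\epsilon^2$. Under the assumptions of Section 2, the costs of reducing the KKT residual to $\epsilon$ are as follows.

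| Class of algorithms | Upper bound | Lower bound |
|---|---|---|
| All-at-once, matrix-free | $O(\omega N)$ operations (Theorem 3.1) | $\Omega(\omega N)$ operations (Theorem 6.2) |
| Black-box | $O(\omega^{3/2}N)$ gradients and $O(\omega^{3/2}N\log 2\omega)$ values (Theorem 4.1) | $\Omega(\omega^{3/2}N)$ queries (Theorem 6.1) |

The upper bounds allow a nonlinear state equation and bounds on the controls. They assume a feasible starting point, known constants, and a tolerance that is small relative to the nonlinearity of $C$. The lower bounds concern deterministic algorithms in high dimension, with $\omega$ and $N/\omega$ sufficiently large. They hold already for linear state equations without bounds.

The main result is Theorem 6.1. The exponent $3/2$ lies strictly between the exponent $1$, which conjugate gradients attain on convex quadratics, and the exponent $2$, which the standard analysis of steepest descent gives for (1.2). The gap also appears in objective values. On our examples the SQP algorithm reduces the optimality gap by a factor of 45 in $O(\omega N)$ operations, whereas the black-box algorithm needs $\Omega(\omega^{3/2}N)$ queries to halve it.

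Several earlier results are close to ours. Carmon, Duchi, Hinder, and Sidford [2] proved that $\Omega(N)$ evaluations are necessary in the unconstrained case. We use their zero-chain technique and the resisting oracles of Nemirovsky and Yudin [14]. For linear constraints, upper and lower bounds proportional to the condition number of the constraint matrix are due to Sun and Hong [16], Liu, Lin, and Xu [13], and Zhu, Chen, Zhang, and Wen [18]. The first row of the table is the counterpart of these bounds for (1.1), and it serves as our baseline.

Complexity bounds for SQP-type methods are given in [4], [7]. Chen, Ji, and Zhang [3] study the role of conditioning in bilevel problems, with access to both levels and with the reduced gradient as the measure of stationarity. We know of no earlier worst-case separation between access to (1.1) and access to (1.2) alone.

The inner loop of our black-box algorithm is a variant of the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona [5]. They obtained the corresponding rate for Goldstein stationary points of unconstrained functions with Lipschitz Hessians. Bisection is used in related ways in [9], [10]. The point here is that a search of this kind, in a ball of radius $\epsilon/(4L\omega)$, certifies a KKT residual that the algorithm cannot evaluate.

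Section 2 contains the assumptions and defines the two classes of algorithms. The upper bounds are proved in Sections 3 and 4. Section 5 constructs the hard functions, and Section 6 derives the lower bounds and their consequences. Section 7 contains conclusions.

Norms are Euclidean unless indicated otherwise, and $\|z\|_M^2=z^TMz$. The Jacobian of $C$ is $J$. The constants $c,c_0,c_1,\dots$ and those implied by $O(\cdot)$ and $\Omega(\cdot)$ are positive and absolute.

## 2. The structure of the problem and of the algorithms.

### 2.1. Assumptions.

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. The adjoint multiplier and the reduced gradient are

$$
\lambda(x)=-C_y(x)^{-T}\nabla_yf(x),\qquad g(x)=W(x)^T\nabla f(x).
$$

We make the following assumptions.

**A.1** The functions $f$ and $C$ are twice continuously differentiable on $\mathbb R^n$. The matrix $C_y(x)$ is invertible with $\|C_y(x)^{-1}\|\le\nu$, and $J$ is Lipschitz continuous with constant $\gamma/\nu$.

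**A.2** For all $x$, $\|W(x)\|\le\omega$ and $\|\nabla^2_{xx}\ell(x,\lambda(x))\|\le L$.

**A.3** The starting point $x_0$ is feasible, and $\hat f(u_0)-\inf_{\mathcal B}\hat f\le\Delta$.

**A.4** The tolerance satisfies $\gamma\epsilon\le L$ and $N=L\Delta/\epsilon^2\ge1$.

For a linear state equation we can take $\gamma=0$. Since $\|Ws\|\ge\|s\|$, the number $\omega\ge1$ also bounds the condition number of $W$.

By Hadamard's theorem [15, Thm. 5.3.10], A.1 implies that $C(\cdot,u)$ is a diffeomorphism of $\mathbb R^m$. Its inverse is $\nu$-Lipschitz. Hence $\hat x(u)=(y(u),u)$ is well defined, its derivative is $W(\hat x(u))$, and

$$
\|x-\hat x(u)\|\le\nu\|C(x)\|\qquad\text{for }x=(y,u).\tag{2.1}
$$

Differentiating $\nabla_x\ell(x,\lambda(x))=(0,g(x))$ and multiplying by $W^T$ gives the identity of [6, Sec. 4],

$$
g'(x)=W(x)^T\nabla_{xx}^2\ell(x,\lambda(x)).\tag{2.2}
$$

Since $\nabla\hat f(u)=g(\hat x(u))$, it follows that $\|\nabla^2\hat f\|\le L\omega^2$.

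**Lemma 2.1.** *Assume A.1–A.2. If $\gamma\|x'-x\|\le1/2$, then for every $s$,*

$$
\|W(x')s\|\le2\|W(x)s\|,\qquad |(g(x')-g(x))^Ts|\le2L\|x'-x\|\,\|W(x)s\|.
$$

*Proof.* Differentiate $JWs=0$ along $x+t(x'-x)$. Only the state component of $Ws$ varies, so $\|\frac{d}{dt}Ws\|\le\gamma\|x'-x\|\|Ws\|$. Gronwall's inequality and $e^{1/2}<2$ give the first bound at every point of the segment. Integration of (2.2) then gives the second. ∎

### 2.2. The optimality measure.

For $x=(y,u)$ with $u\in\mathcal B$, define $\pi(x)\ge0$ by

$$
\frac{\pi(x)^2}{2L}=\max_{u+s\in\mathcal B}\Big\{-g(x)^Ts-\frac L2\|W(x)s\|^2\Big\}.\tag{2.3}
$$

This is the usual proximal-gradient measure (see, e.g., [11]) on the null space of $J$. By duality for convex quadratic programs,

$$
\pi(x)^2=\min_{\lambda,\mu}\Big\{\|\nabla f(x)+J(x)^T\lambda+(0,\mu)\|^2+2L\sup_{v\in\mathcal B}\mu^T(v-u)\Big\}.
$$

Thus $\pi$ combines the stationarity and complementarity errors of (1.1), for the best multipliers. In the absence of bounds,

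$$
\pi(x)=\min_\lambda\|\nabla_x\ell(x,\lambda)\|=\|g(x)\|_{(W^TW)^{-1}}.\tag{2.4}
$$

**Definition 2.1.** *A control $u\in\mathcal B$ is $\epsilon$-KKT if $\pi(\hat x(u))\le\epsilon$.*

**Lemma 2.2.** *If $\pi(x)>\epsilon$ and $0<\delta\le\epsilon/(2L)$, then there is an $s$ such that*

$$
u+s\in\mathcal B,\qquad\|W(x)s\|\le\delta,\qquad g(x)^Ts\le-\epsilon\delta.
$$

*Proof.* The maximizer $s_*$ in (2.3) satisfies

$$
-g^Ts_*\ge\frac{\epsilon^2}{2L}+\frac L2\|Ws_*\|^2\ge\max\{\epsilon\delta,\ \epsilon\|Ws_*\|\}.
$$

Take $s=\min\{1,\delta/\|Ws_*\|\}\,s_*$. ∎

### 2.3. Two classes of algorithms.

An algorithm is given the dimensions, the box, the starting point and the constants in A.1–A.4. It returns a control. We count only its accesses to the problem, and place no restriction on its memory or its other computations.

* An *all-at-once operation* takes place at any point $x$. It evaluates $f$, $\nabla f$ and $C$, or multiplies a vector by one of $\nabla^2_{xx}\ell$, $C_y$, $C_y^T$, $C_u$, $C_u^T$, or solves one system with $C_y$ or $C_y^T$.
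* A *black-box query* is a pair $(u,h)$. Its answer consists of $\hat f(u)$, $\nabla\hat f(u)$ and $\nabla^2\hat f(u)h$.

A black-box query is charged one unit, although it requires a solution of the nonlinear state equation and several linear solves.

## 3. A coupled trust-region SQP algorithm.

We use the quasi-normal and tangential components of [6], together with the coupled norm. The tangential component is computed from the model

$$
\Psi_k(s)=g_k^Ts+\frac L2\|W_ks\|^2,\qquad u_k+s\in\mathcal B,\tag{3.1}
$$

where the subscript $k$ denotes evaluation at $x_k$.

We apply the accelerated projected gradient method FISTA to (3.1), starting from $s=0$ and using the Lipschitz constant $L\omega^2$. By [1, Thm. 4.4], its $j$th iterate $s^j$ is feasible and satisfies

$$
\Psi_k(s^j)-\Psi_k(s_*)\le\frac{2L\omega^2\|s_*\|^2}{(j+1)^2},\tag{3.2}
$$

where $s_*$ is the minimizer. Each iteration uses one linearized state solve and one adjoint solve.

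**Algorithm 3.1 (Coupled trust-region SQP).**

1. Set $\delta=\epsilon/(48L)$.
2. For $k=0,1,2,\dots$ do
   - 2.1 Compute $d_k$ by $\lceil3\omega\rceil$ iterations of FISTA on (3.1).
   - 2.2 If $\Psi_k(d_k)>-\epsilon^2/(32L)$, return $u_k$.
   - 2.3 Set $s_k^{\mathsf n}=(-C_y(x_k)^{-1}C_k,\,0)$ and $(s_k)_u=\min\{\tfrac12,\ \delta/\|W_kd_k\|\}\,d_k$.
   - 2.4 Set $x_{k+1}=x_k+s_k^{\mathsf n}+W_k(s_k)_u$.

The factor $1/2$ keeps the controls in the interior of $\mathcal B$ if $u_0$ lies there. The algorithm never calls a nonlinear state solver.

**Theorem 3.1.** *Under A.1–A.4, Algorithm 3.1 returns an $\epsilon$-KKT control after at most $384N+1$ iterations and $O(\omega N)$ all-at-once operations.*

*Proof.* (i) We claim that $\nu\|C_k\|\le\delta$ for all $k$. This holds for $k=0$. If it holds for $k$, then $\|s_k^{\mathsf n}\|\le\delta$ and $\|x_{k+1}-x_k\|\le2\delta$. The step satisfies the linearized state equation, so

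$$
\nu\|C_{k+1}\|\le\frac\gamma2(2\delta)^2\le\delta.
$$

This proves the claim, and (2.1) yields $\|x_k-\hat x(u_k)\|\le\delta$.

(ii) Next we show that the returned control is $\epsilon$-KKT. The optimality of $s_*$ and the feasibility of $0$ give $g_k^Ts_*\le-L\|W_ks_*\|^2$. Hence $\frac L2\|s_*\|^2\le|\Psi_k(s_*)|$, and (3.2) implies $\Psi_k(d_k)\le\frac12\Psi_k(s_*)$.

Suppose that $\pi(\hat x(u_k))>\epsilon$. Apply Lemma 2.2 at $\hat x(u_k)$ with radius $\delta'=\epsilon/(8L)\ge\delta$. By Lemma 2.1, the resulting $s$ satisfies

$$
\Psi_k(s)\le-\epsilon\delta'+2L\delta\delta'+2L\delta'^2\le-\frac{\epsilon^2}{16L}.
$$

Thus the algorithm does not stop at iteration $k$.

(iii) Suppose that the algorithm does not stop at iteration $k$. Then

$$
-g_k^Td_k\ge\frac{\epsilon^2}{32L}+\frac L2\|W_kd_k\|^2\ge\max\Big\{\frac{\epsilon^2}{32L},\ \frac\epsilon4\|W_kd_k\|\Big\},
$$

and therefore $g_k^T(s_k)_u\le-\epsilon\delta/4$.

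Consider the curve $z(\theta)=\hat x(u_k+\theta(s_k)_u)$, $0\le\theta\le1$. It starts within $\delta$ of $x_k$. By Lemma 2.1, its speed is at most $2\delta$ as long as it is within $4\delta$ of $x_k$. Hence it stays within $3\delta$ of $x_k$. Using Lemma 2.1 again,

$$
\hat f(u_{k+1})-\hat f(u_k)=\int_0^1g(z(\theta))^T(s_k)_u\,d\theta\le-\frac{\epsilon\delta}4+6L\delta^2=-\frac{\epsilon^2}{384L}.
$$

By A.3 this can happen at most $384N$ times. Each iteration costs $O(\omega)$ operations. ∎

## 4. An accelerated black-box algorithm.

A black-box algorithm cannot form the coupled trust region. It does know that a control step of length $\epsilon/(4L\omega)$ moves $\hat x$ by at most $\epsilon/(4L)$. If the current control is not $\epsilon$-KKT, then one fixed direction is a descent direction throughout a ball of that radius. This property replaces convexity in the analysis of a momentum method.

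**Algorithm 4.1 (Black-box algorithm).**

1. Set $H=L\omega^2$, $\delta=\epsilon/(4L\omega)$, $T=\lceil2\sqrt\omega\rceil$, and $\rho=\epsilon\delta/(6T)$.
2. For $k=0,1,2,\dots$ do
   - 2.1 Set $v_0=u_k$, $w_0=0$, and $\mathcal P=\{w:\ \|w\|\le\delta/T,\ u_k+Tw\in\mathcal B\}$.
   - 2.2 For $j=0,\dots,T-1$, let $\chi(\theta)=\hat f(v_j+\theta w_j)-\hat f(v_j)+\rho\theta$ and do the following.
     - If $\chi(1)\le0$, set $\theta_j=1$ and $w_{j+1}=w_j$.
     - Otherwise bisect $[0,1]$ exactly $\lceil\frac12\log_2\omega\rceil$ times, keeping $\chi\le0$ at the left endpoint and $\chi>0$ at the right endpoint. Let $\theta_j$ be the last left endpoint and $p_j=\nabla\hat f(v_j+\theta_jw_j)$. Let $w_{j+1}$ be the projection of $w_j-p_j/H$ onto $\mathcal P$.
     - In both cases set $v_{j+1}=v_j+\theta_jw_j+w_{j+1}-w_j$.
   - 2.3 If $\hat f(v_T)>\hat f(u_k)-\epsilon\delta/8$, return $u_k$. Otherwise set $u_{k+1}=v_T$.

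**Theorem 4.1.** *Under A.1–A.4, Algorithm 4.1 returns an $\epsilon$-KKT control after $O(\omega^{3/2}N)$ evaluations of $\nabla\hat f$ and $O(\omega^{3/2}N\log2\omega)$ evaluations of $\hat f$.*

*Proof.* The set $\mathcal P$ is convex and contains $0$. For $j\ge1$,

$$
v_j=u_k+\sum_{i=1}^{j-1}\theta_iw_i+w_j.
$$

Each point used in iteration $k$ is therefore $u_k$ plus a sum of at most $T$ elements of $\mathcal P$. It lies in $\mathcal B$ and within distance $\delta$ of $u_k$.

Suppose that $u_k$ is not $\epsilon$-KKT. Take $s$ from Lemma 2.2 at $\hat x(u_k)$ with radius $\delta$. Then $w_*=s/T\in\mathcal P$. If $\|v-u_k\|\le\delta$, then $\|\hat x(v)-\hat x(u_k)\|\le\epsilon/(4L)$, and Lemma 2.1 gives

$$
\nabla\hat f(v)^Tw_*\le-\frac{\epsilon\delta}{2T}=-3\rho.\tag{4.1}
$$

We claim that

$$
\hat f(v_{j+1})-\hat f(v_j)\le-\rho+\frac H2\big(\|w_j-w_*\|^2-\|w_{j+1}-w_*\|^2\big).\tag{4.2}
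$$

This is immediate if $\chi(1)\le0$. Otherwise, $\chi'$ is positive somewhere in the last bisection interval. This interval has length at most $\omega^{-1/2}$, so

$$
\chi'(\theta_j)\ge-\frac{H\delta^2}{T^2\sqrt\omega}\ge-\rho.
$$

Thus $p_j^Tw_j\ge-2\rho$. Moreover $\hat f(v_j+\theta_jw_j)\le\hat f(v_j)$. Since $\|\nabla^2\hat f\|\le H$,

$$
\hat f(v_{j+1})-\hat f(v_j)\le2\rho+p_j^Tw_{j+1}+\frac H2\|w_{j+1}-w_j\|^2.
$$

The point $w_{j+1}$ minimizes the $H$-strongly convex function $p_j^Tw+\frac H2\|w-w_j\|^2$ on $\mathcal P$. Comparison with $w_*$ and (4.1) give (4.2).

Summing (4.2) over $j$, we obtain

$$
\hat f(v_T)-\hat f(u_k)\le-T\rho+\frac{H\delta^2}{2T^2}\le-\frac{\epsilon\delta}6+\frac{\epsilon\delta}{32}\le-\frac{\epsilon\delta}8.
$$

Hence the algorithm stops only at an $\epsilon$-KKT control. Every other outer iteration decreases $\hat f$ by at least $\epsilon^2/(32L\omega)$, so there are at most $32\omega N+1$ outer iterations. Each uses at most $T$ gradients and $O(T\log2\omega)$ values. ∎

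## 5. Intermediate results.

We now construct a function that is smooth in a norm $\|\cdot\|_M$, and whose derivatives at the points an algorithm can reach do not reveal the directions in which this norm is small.

For an ordered list of variables, let $Q_j$ be the subspace on which all but the first $j$ variables vanish. A function $F$ is a *zero-chain* [2] if $\nabla F(Q_j)\subset Q_{j+1}$ for all $j$. Equivalently, the derivative in a variable other than the first is zero whenever that variable, its predecessor and all its successors are zero.

From now on $k$ is a positive integer parameter. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $c_0=4\max|\psi'|$ and $\tau(t)=c_0^{-1}\sin(c_0t)$. Then

$$
\tau(0)=0,\quad\tau'(0)=1,\quad|\tau|\le1,\quad|\tau'|\le1,\quad|\psi'(s)\tau(t)|\le\tfrac14.
$$

### 5.1. A chain with delays.

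Consider variables $q_{j,l}$, $1\le j\le r$, $0\le l\le k$, in lexicographic order, followed by one variable $\zeta=q_{r+1,0}$. Define $\varphi(q,\zeta)=\varphi^{\mathsf e}+\varphi^{\mathsf d}$, where

$$
\varphi^{\mathsf e}=\sum_{j=1}^r\big[-\sin q_{j,k}+\psi(q_{j,k})\tau(q_{j+1,0})\big],\qquad
\varphi^{\mathsf d}=-\frac1k\sum_{j=1}^r\sum_{l=1}^k\sin\big(k(q_{j,l-1}-q_{j,l})\big).
$$

The first sum involves only the ends of the blocks. The second involves only differences within a block.

Write $q=Z\xi$, where $Z$ is diagonal with entries $1$ for $l\in\{0,k\}$ and $\sqrt k$ otherwise. Let $\mathbf 1_j$ be the indicator vector of block $j$, and let $h_j=Z^{-1}\mathbf 1_j$. Then $\|h_j\|^2\le3$, and $\varphi^{\mathsf d}$ is invariant under translations of $\xi$ along $h_j$.

**Lemma 5.1.** *As a function of $(\xi,\zeta)$, $\varphi$ has the following properties.*

(a) *The derivative in an entry of $\xi$ other than the first is zero if that entry, its predecessor and all its successors are zero.*

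(b) *If $|q_{r,k}|<1$, then $h_j^T\nabla_\xi\varphi\le-1/4$ for some $j$.*

(c) *We have $|\varphi|\le3r$ and*

$$
\|\nabla\varphi^{\mathsf e}\|=O(\sqrt r),\quad\|\nabla^2\varphi^{\mathsf e}\|=O(1),\quad\|\nabla\varphi^{\mathsf d}\|=O(k\sqrt r),\quad\|\nabla^2\varphi^{\mathsf d}\|=O(k^2).
$$

*Proof.* In (a), the derivative in $q_{j,l}$ equals

* $\psi(0)\tau'(0)-\cos0$ if $l=0$ and $j\ge2$,
* $\cos0-\cos0$ if $0<l<k$,
* $-\cos0+\psi'(0)\tau(0)+\cos0$ if $l=k$.

All three are zero.

For (b), take the first $j$ with $|q_{j,k}|<1$. Then $\psi(q_{j-1,k})=0$ if $j>1$, and so

$$
h_j^T\nabla_\xi\varphi=-\cos q_{j,k}+\psi'(q_{j,k})\tau(q_{j+1,0})\le-\tfrac12+\tfrac14.
$$

For (c), the summands of $\varphi^{\mathsf e}$ are fixed functions of disjoint pairs of unscaled variables. Each of the $r(k+1)$ partial derivatives of $\varphi^{\mathsf d}$ is at most $2\sqrt k$ in absolute value. Its second derivative in a direction $h$ is at most $4k\|Zh\|^2\le4k^2\|h\|^2$ in absolute value. ∎

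### 5.2. A chain with two levels.

For a single long chain, the derivatives along many of the $h_j$ can be large simultaneously. This would spoil the bound on the optimality gap in Section 5.3. We therefore use $K$ short chains, of which at most one is active at any point.

Order the variables as $v=(\xi^1,t_1,\dots,\xi^K,t_K)\in\mathbb R^d$, where $d=K(r(k+1)+1)$, and put $t_0=1$. Define

$$
\Gamma(t)=\sum_{i=1}^K\big[-\sin t_i+\psi(t_{i-1})\tau(t_i)\big],\qquad
\beta_i(t)=\big(1-\psi(t_{i-1})\big)\,\psi\Big(8\sum_{l\ge i}t_l^2\Big).
$$

On the support of $\beta_i$ we have $t_{i-1}^2\ge1/4$ and $\sum_{l\ge i}t_l^2\le1/8$. These supports are therefore disjoint. Also $\|\nabla^2\beta_i\|=O(1)$ and $\|\nabla\beta_i\|\le c_1$, for an absolute $c_1\ge1$.

Take $r=\lfloor k^2/(48c_1)\rfloor$, with $k$ so large that $r\ge1$, and set

$$
\Phi_i(v)=k^{-2}\varphi(k^2Z\xi^i,\ k^2t_i),\qquad F(v)=\Gamma(t)+\sum_{i=1}^K\beta_i(t)\Phi_i(v).\tag{5.1}
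$$

Note that $|\Phi_i|\le1/(16c_1)$. Let $V\subset\mathbb R^d$ be spanned by the $t$-axes and by the vectors $h_j$ placed in each of the groups $\xi^i$. Let $P$ be the orthogonal projector onto $V$.

**Lemma 5.2.** *Let $K\ge k^2$. Then $F$ is a smooth zero-chain with bounded third derivatives, and $|F|\le3K$. Moreover,*

$$
\|\nabla F\|=O(k^2\sqrt K),\quad\|P\nabla F\|=O(\sqrt K),\quad\|\nabla^2F\|=O(k^4),\quad\|P\nabla^2F\|=O(k^2),\tag{5.2}
$$

*and*

$$
\|P\nabla F(v)\|\ge1/64\qquad\text{for all }v\in Q_{d-1}.\tag{5.3}
$$

*Proof.* (i) Suppose that a variable, its predecessor and all its successors vanish. If it is the first entry of $\xi^i$ with $i\ge2$, then $t_{i-1}=0$ and $\beta_i=0$, so the derivative is zero. For the other entries of $\xi^i$, use Lemma 5.1(a).

If the variable is $t_i$, then $\partial\beta_l/\partial t_i=0$ for all $l$, and

$$
\frac{\partial\Gamma}{\partial t_i}=-1+\psi(t_{i-1}),\qquad\beta_i=1-\psi(t_{i-1}),\qquad\frac{\partial\Phi_i}{\partial t_i}=\psi(0)\tau'(0)=1.
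$$

Again the derivative of $F$ is zero. Hence $F$ is a zero-chain.

(ii) Split $\Phi_i=\Phi_i^{\mathsf e}+\Phi_i^{\mathsf d}$ in the same way as $\varphi$. Lemma 5.1(c) and $r\le k^2$ give

$$
\|\nabla\Phi_i^{\mathsf e}\|=O(k),\quad\|\nabla^2\Phi_i^{\mathsf e}\|=O(k^2),\quad\|\nabla\Phi_i^{\mathsf d}\|=O(k^2),\quad\|\nabla^2\Phi_i^{\mathsf d}\|=O(k^4).
$$

Translation invariance gives $P\nabla\Phi_i^{\mathsf d}=0$ and $P\nabla^2\Phi_i^{\mathsf d}=0$. Furthermore $|\Gamma|\le2K$, $\|\nabla\Gamma\|=O(\sqrt K)$ and $\|\nabla^2\Gamma\|=O(1)$.

Locally the sum in (5.1) has at most one nonzero term. The product rule now yields (5.2), and $|F|\le3K$. The third derivatives are bounded, by a constant depending on $k$ and $K$, because all the factors have bounded derivatives.

(iii) Let $v\in Q_{d-1}$, so that $t_K=0$. At the first index $l\ge1$ with $|t_l|<1$ we have $\partial\Gamma/\partial t_l\le-1/4$, as in Lemma 5.1(b). This proves (5.3) if $t$ lies in none of the supports.

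Otherwise let $t$ lie in the support of $\beta_i$, and put $q=k^2Z\xi^i$. With $e_i$ the $i$th coordinate vector,

$$
\nabla_tF=\nabla\Gamma+\Phi_i\nabla\beta_i+\beta_i\,\psi(q_{r,k})\,\tau'(k^2t_i)\,e_i.
$$

If $\beta_i\psi(q_{r,k})\le1/8$, then $\|\nabla_tF\|\ge\frac14-\frac1{16}-\frac18=\frac1{16}$. If not, then $\beta_i>1/8$ and $|q_{r,k}|<1$. By Lemma 5.1(b), the derivative of $F$ along some $h_j$ in the group $\xi^i$ is then at most $-1/32$. Since $\|h_j\|\le\sqrt3$, (5.3) follows. ∎

### 5.3. Hiding the metric.

Along $V$ the function $F$ has slope at least a constant, but its curvature can be of order $k^2$. We add variables $p\in V$ in such a way that moving $v$ and $p$ together preserves the slope and has curvature $O(1)$. The derivative in $p$ will vanish at every point that the algorithm visits.

Let $X=\mathbb R^d\times V\times\mathbb R$, with points $z=(v,p,e)$, and define $M$ by

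$$
\|z\|_M^2=2k^4\|v-p\|^2+3\|p\|^2+e^2.
$$

Then $I\preceq M\preceq7k^4I$. We regard each $Q_j$ as a subspace of $\mathbb R^d\times\{0\}\times\{0\}$, and write $Q=Q_{d-1}$.

We use the following special case of the extension theorem of Wells [17] and Le Gruyer [12].

*Let $E$ be a convex subset of a Euclidean space, and let a function be $C^2$ near $E$, with Hessian of norm at most $\Lambda$ on $E$. Then its values and gradients on $E$ are those of a function on the whole space whose gradient has Lipschitz constant $O(\Lambda)$. The implied constant does not depend on the dimension.*

**Lemma 5.3.** *Let $K\ge k^2$ and $A=3K$. There are absolute constants $c_2,c_3$ and a function $G\in C^\infty(X)$ with bounded gradient such that:*

(a) $\nabla G(Q_j)\subset Q_{j+1}$ *for $0\le j<d$;*

(b) $-c_2M\preceq\nabla^2G\preceq c_2M$ *on $X$;*

(c) $\min G=0$*, and $3A\le G\le5.1A$ on $Q$;*

(d) $\|\nabla G\|_{M^{-1}}^2\ge c_3^2\,G/(G+A)$ *on $X$.*

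*Proof.* In the estimates below, gradients are measured in $\|\cdot\|_{M^{-1}}$, and Hessians are measured as bilinear forms in $\|\cdot\|_M$. Up to absolute factors, these are the Euclidean norms in the coordinates $(w,p,e)$, where $w=k^2(v-p)$.

(i) *A local extension.* Define

$$
\tilde F(v,p)=F(v-p)+p^T\nabla F(v-p).
$$

In the original coordinates,

$$
\tilde F(v,0)=F(v),\qquad\nabla_v\tilde F(v,0)=\nabla F(v),\qquad\nabla_p\tilde F(v,0)=0.\tag{5.4}
$$

In the coordinates $(w,p)$ we have $\tilde F=F(w/k^2)+p^T\nabla F(w/k^2)$. The $ww$, $pw$ and $pp$ blocks of its Hessian are

$$
k^{-4}\big(\nabla^2F+\nabla^3F[p]\big),\qquad k^{-2}P\nabla^2F,\qquad0.
$$

By Lemma 5.2 there is an $\eta\in(0,1)$, depending on $k$ and $K$, such that this Hessian is $O(1)$ on the slab $\|p\|\le\eta$.

(ii) *A smooth bounded extension.* The extension theorem gives a function of $(w,p)$ that equals $\tilde F$ on the slab and has an $O(1)$-Lipschitz gradient. Let $G_0$ be its convolution with an even smooth probability density supported in the ball of radius $\eta$. Then $G_0$ is smooth and has Hessian $O(1)$.

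On the slab, the value, gradient and Hessian of $\tilde F-G_0$ are $O(\eta^2)$, $O(\eta)$ and $O(1)$. Consequently

$$
G_1=G_0+\psi(\|p\|^2/\eta^2)\,(\tilde F-G_0)
$$

is smooth, has Hessian $O(1)$, and equals $\tilde F$ near $\{p=0\}$.

On $\{p=0\}$ we have $|G_1|\le3K$. Its gradient there, in the coordinates $(w,p)$, is $(k^{-2}\nabla F,\,P\nabla F)=O(\sqrt K)$. By Taylor's theorem, $G_1=O(K)$ and $\nabla G_1=O(\sqrt K)$ for $\|p\|^2\le K$. Hence

$$
G_2=\psi(\|p\|^2/K)\,G_1
$$

has value $O(K)$, gradient $O(\sqrt K)$ and Hessian $O(1)$ everywhere. It still equals $\tilde F$ near $\{p=0\}$. We view $G_2$ as a function on $X$ that does not depend on $e$.

(iii) *Removal of the stationary points.* For a unit vector $h\in V$, the direction $(h,h,0)$ has $M$-norm $\sqrt3$. By (5.3) and (5.4), the gradient of $G_2$ has norm at least $1/128$ on $Q$.

Let $\varrho(z)$ be the $M$-distance from $z$ to $Q$. Since the Hessian is $O(1)$, there is an absolute $\varrho_0>0$ such that the gradient of $G_2$ has norm at least $1/256$ wherever $\varrho\le\varrho_0$. Put

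$$
G_3=G_2-c_3e+c_3e\,\psi(\varrho^2/\varrho_0^2).
$$

The function $\varrho^2$ is a quadratic form, and $|e|\le\varrho$. Thus $e\,\psi(\varrho^2/\varrho_0^2)$ is smooth, with gradient and Hessian $O(1)$.

Where $\varrho\le\varrho_0$, the gradient of $G_3$ has norm at least $1/256-O(c_3)$. Elsewhere $\partial G_3/\partial e=-c_3$. For a small absolute $c_3$ we therefore have

$$
c_3\le\|\nabla G_3\|_{M^{-1}}=O(\sqrt K)\qquad\text{on }X.\tag{5.5}
$$

Also, $G_3$ has Hessian $O(1)$, equals $\tilde F$ near $Q$, and takes all real values.

(iv) *Restoring a lower bound.* Let $\Theta(R)=\sqrt{A^2+R^2}-A$ and $G=\Theta(G_3+5A)$.

Property (a) follows from (5.4) and Lemma 5.2. Property (b) and the boundedness of the gradient follow from (5.5), $|\Theta'|\le1$ and $0\le\Theta''\le1/A$.

The minimum of $G$ is $0$ because $G_3$ takes the value $-5A$. On $Q$ we have $4A\le G_3+5A\le6A$, and hence $(\sqrt{17}-1)A\le G\le(\sqrt{37}-1)A$. This proves (c).

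Finally,

$$
(\Theta')^2=\frac{\Theta(\Theta+2A)}{(\Theta+A)^2}\ge\frac{\Theta}{\Theta+A},
$$

and (d) follows from (5.5). ∎

## 6. Lower bounds.

### 6.1. Black-box algorithms.

**Theorem 6.1.** *There are absolute constants $c>0$ and $\omega_0$ with the following property. Let $L,\Delta,\epsilon>0$, $\omega\ge\omega_0$, and $N=L\Delta/\epsilon^2\ge\omega/c$. For every deterministic black-box algorithm there is a problem (1.1) satisfying A.1–A.4, with a linear state equation, no bounds, dimension $O(\omega^{3/2}N)$ and $\min\hat f=0$, such that the following hold.*

(a) *Every KKT point is a global minimizer, and every $\epsilon$-KKT control $u$ satisfies $\hat f(u)\le\hat f(u_0)/45$.*

(b) *Let $u$ be one of the first $\lfloor c\,\omega^{3/2}N\rfloor$ controls queried, or a control returned after at most that many queries. Then*

$$
\pi(\hat x(u))>\epsilon\qquad\text{and}\qquad\hat f(u)>\tfrac12\hat f(u_0).\tag{6.1}
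$$

*Proof.* (i) *Parameters.* Set

$$
k=\lfloor\sqrt{\omega/3}\rfloor,\qquad\sigma=\frac{4c_2\epsilon}{c_3L},\qquad\alpha=\frac{4\epsilon\sigma}{c_3},\qquad K=\Big\lfloor\frac\Delta{18\alpha}\Big\rfloor.
$$

Then $c_2\alpha/\sigma^2=L$. For large $\omega_0$ and small $c$, the number $K$ is comparable to $N$, and

$$
r\ge1,\qquad K\ge k^2,\qquad c\,\omega^{3/2}N\le d-1=O(\omega^{3/2}N).
$$

Let $G$ be the function of Lemma 5.3.

(ii) *A family of problems.* Let $D=\dim X+2d$. For a linear Euclidean isometry $U:X\to\mathbb R^D$, define

$$
\hat f(u)=\alpha\,G(U^Tu/\sigma),\qquad M_U=UMU^T+I-UU^T,\qquad S=(M_U-I)^{1/2}.
$$

Take $C(y,u)=y-Su$ and $x_0=0$. Then $W^TW=M_U$, and so $\|W\|^2\le7k^4\le\omega^2$. Define

$$
f(x)=\hat f(M_U^{-1}W^Tx).
$$

Since $f(Wu)=\hat f(u)$, the reduced objective of this problem is indeed $\hat f$.

For any $x$, the vector $s=M_U^{-1}W^Tx$ satisfies $\|U^Ts\|_M\le\|Ws\|\le\|x\|$, because $Ws$ is an orthogonal projection of $x$. Lemma 5.3(b) now gives $\|\nabla^2_{xx}\ell\|=\|\nabla^2f\|\le L$. By Lemma 5.3(c), $\min\hat f=0$ and $\hat f(0)\le6A\alpha\le\Delta$. Thus A.1–A.4 hold, with $\nu=1$ and $\gamma=0$.

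With $z=U^Tu/\sigma$, (2.4) and Lemma 5.3(d) yield

$$
\pi(\hat x(u))^2\ge16\epsilon^2\,\frac{G(z)}{G(z)+A}.\tag{6.2}
$$

If $\pi=0$, then $G(z)=0$. If $\pi\le\epsilon$, then $G(z)\le A/15\le G(0)/45$. This proves (a) for every $U$.

If $U^Tu\in Q$, then $G(z)\ge3A>G(0)/2$, and (6.2) gives $\pi^2\ge12\epsilon^2$. So (6.1) holds whenever $U^Tu\in Q$.

(iii) *The choice of $U$.* Fix an orthonormal basis of $X$ that begins with the $d$ coordinate vectors of $v$. We choose the columns of $U$ while the algorithm runs. When it poses its $j$th query $(u^j,h^j)$, with $j\le d-1$, choose the $j$th column to be a unit vector orthogonal to the earlier columns and to $u^1,h^1,\dots,u^j,h^j$.

All later columns will also be orthogonal to these vectors. Hence $U^Tu^j$ and $U^Th^j$ are already determined, and they lie in $Q_{j-1}$. By Lemma 5.3(a), and by differentiating that inclusion along $Q_{j-1}$,

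$$
\nabla G(z)\in Q_j,\qquad\nabla^2G(z)h\in Q_j\qquad\text{for }z,h\in Q_{j-1}.
$$

The exact answer to the query can therefore be computed from the first $j$ columns.

After $d-1$ queries, or when the algorithm stops if that happens earlier, choose the remaining columns orthogonal to all query vectors and to the returned control, if there is one. This is possible because $D=\dim X+2d$. All answers agree with the completed $U$, and every control in (b) satisfies $U^Tu\in Q$. ∎

Theorems 3.1 and 6.1 give a separation that does not refer to a measure of stationarity.

**Corollary 6.1.** *On the problem of Theorem 6.1, Algorithm 3.1 reduces the optimality gap by a factor of at least $45$ in $O(\omega N)$ operations. The given black-box algorithm needs $\Omega(\omega^{3/2}N)$ queries to reduce it by a factor of $2$.*

**Remark 6.1.** Consider the decoupled algorithm of [6] with its conjugate-gradient step, using either exact Hessians or a reduced secant approximation. On a linear state equation with a feasible starting point, its quasi-normal components vanish. Its steps, ratio tests and radius updates then depend only on reduced values, gradients and Hessian–vector products. Theorem 6.1 therefore applies to it, and this remains true for any other deterministic rule based on the same information. In this sense the advantage of the coupled norm anticipated in [6] cannot be removed by tuning the decoupled algorithm.

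Randomization does not help if the black box may make arbitrarily small backward errors.

**Proposition 6.1.** *Take the parameters of Theorem 6.1, and let $\eta,R>0$. Allow the oracle to perturb each of the vectors $u,h$ by at most $\eta$ times its norm before answering. Consider a randomized algorithm that makes at most $c\,\omega^{3/2}N$ queries and returns a control of norm at most $R$. If $D$ is sufficiently large, depending also on $\eta$ and $R$, then for some problem of the above family and some admissible oracle, the returned control satisfies (6.1) with probability at least $1/2$.*

*Proof.* Choose $U$ uniformly at random. Consider first the oracle that, at query $j$, removes from both arguments their components along the columns with index at least $j$. As in part (iii) above, its answer depends only on the query and the first $j$ columns.

Thus a vector $s$ produced after $j$ answers depends only on these columns and the random seed. Conditionally on them, its projection onto the span of the remaining columns has expected squared norm at most

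$$
\|s\|^2\,\frac{\dim X}{D-\dim X}.
$$

There are fewer than $2d$ such vectors, including the returned control. By Markov's inequality, for large $D$ all these projections have norm at most $\eta\|s\|$ with probability at least $1/2$.

On this event the run coincides with the run for the admissible oracle that removes the components whenever this is permitted. Moreover, $U^Tu$ is within $\eta R$ of $Q$ for the returned control $u$. The inequalities (6.1) hold on $Q$ with a uniform margin, and $G$ and $\nabla G$ are globally Lipschitz. They therefore hold at $u$ if $\eta$ is small, which we may assume. Averaging over $U$ completes the proof. ∎

### 6.2. All-at-once algorithms.

The next result shows that the bound in Theorem 3.1 cannot be improved. The proof follows the pattern of [13], [16], [18]. It is arranged so that solves with $C_y$ give no information.

**Theorem 6.2.** *There is an absolute $c>0$ such that the following holds for $\omega\ge3$ and $N\ge1/c$. For every deterministic all-at-once algorithm there is a problem satisfying A.1–A.4, with a linear state equation, no bounds and dimension $O(\omega N)$, on which the algorithm does not return an $\epsilon$-KKT control within $c\,\omega N$ operations.*

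*Proof.* Use Section 5.1 with $k=\lfloor\omega/3\rfloor$, $\zeta=0$, and $r$ to be chosen. The controls are $\xi$, and $q=Z\xi$. For $1\le l\le k$ put $(S\xi)_{j,l}=\sqrt k\,(q_{j,l-1}-q_{j,l})$, and define

$$
f_0(y,\xi)=\varphi^{\mathsf e}(q,0)+\sum_j(q_{j,k}-q_{j,0})+\frac1k\sum_{j,l}\big(\sqrt k\,y_{j,l}-\sin(\sqrt k\,y_{j,l})\big).
$$

For the state equation $y=S\xi$ we have $\|W\|^2\le1+4k^2\le\omega^2$ and $f_0(S\xi,\xi)=\varphi(q,0)$. Also $\|\nabla^2f_0\|\le c_4$, for an absolute $c_4$.

Order the variables block by block as

$$
\xi_{j,0},\ y_{j,1},\ \xi_{j,1},\ \dots,\ y_{j,k},\ \xi_{j,k}.
$$

The matrices $S$ and $S^T$ couple only adjacent variables. The function $f_0$ is a zero-chain. Indeed, its derivatives in $y_{j,l}$ and in $\xi_{j,k}$ vanish when the respective variable does. Its derivative in $\xi_{j,0}$, for $j\ge2$, is $\psi(q_{j-1,k})\tau'(q_{j,0})-1$. It does not depend on $\xi_{j,l}$ for $0<l<k$.

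Since $Sh_j=0$, Lemma 5.1(b) and (2.4) show that $\pi\ge1/(4\sqrt3)>1/7$ at feasible points whose last variable is zero.

Set $\sigma=7c_4\epsilon/L$, $\alpha=7\epsilon\sigma$ and $r=\lfloor\Delta/(6\alpha)\rfloor$. For isometries $U_y$ and $U_u$ into spaces of dimension $O(rk)$, take $x_0=0$ and

$$
f(y,u)=\alpha f_0(U_y^Ty/\sigma,\ U_u^Tu/\sigma),\qquad C(y,u)=y-U_ySU_u^Tu.
$$

Then A.1–A.4 hold, and $C_y=I$.

At the $i$th operation, choose the column that belongs to the $i$th variable. Take it orthogonal to the earlier columns and to all arguments used so far in the same space. As in the proof of Theorem 6.1, each answer is determined by the arguments and the columns already chosen.

If the algorithm stops after fewer than $r(2k+1)$ operations, we can choose the last column orthogonal to the returned control. This control is then not $\epsilon$-KKT. Finally, $r(2k+1)=\Omega(\omega N)$. ∎

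**Remark 6.2.** The stopping test $\|\nabla\hat f\|\le\epsilon$ would conceal the gap. Consider problems without bounds, and let $C=y-\sqrt{\omega^2-1}\,u$. Then $W^TW=\omega^2I$, and $\hat f$ can be any smooth function with $\|\nabla^2\hat f\|\le L\omega^2$. By [2], both classes need $\Omega(\omega^2N)$ evaluations to pass this test, and steepest descent attains that bound. In this example, however, the test asks for a KKT residual of $\epsilon/\omega$. Corollary 6.1 does not depend on the choice of test.

## 7. Conclusions.

For the class A.1–A.4, with $\omega$ and $N/\omega$ large and the dimension unrestricted, the optimal exponent of $\omega$ is $1$ for deterministic all-at-once algorithms and $3/2$ for deterministic black-box algorithms. The two black-box bounds differ only by a logarithmic factor in the number of function values.

The proof also identifies the source of the gap. The hard problems have linear state equations, on which the SQP iterates are feasible. The advantage comes from access to the metric $W^TW$, and a reduced-space code that is given products with this matrix is not a black box in our sense.

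The hard problems are constructed for the purpose. They are not discretizations of a particular differential equation, and their third derivatives are not bounded uniformly in $\omega$ and $\epsilon$. We have not determined the size of the gap under a uniform Lipschitz condition on the Hessian, or for randomized algorithms with an exact oracle.
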